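# Non-diagonal non-semicontinuous variational problems with monotone dependence on the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functionals
$$\mathcal F(u)=\int_I f(x,u(x),u'(x))\,dx,\qquad u:I\to\mathbb R^d,$$
whose integrand is superlinear but not convex in $u'$, and monotone in $u$ with respect to a pointed closed convex cone $K$. Under the usual coercivity and semicontinuity assumptions on the convex envelope $\overline f$, we prove that $\mathcal F$ has a minimizer if the set $\{\overline f<f\}$ satisfies an exchange condition. This contains Zagatti's existence theorem for integrands with diagonal Hessian.

For $f=g(u')+h(x,u)$, with $g$ continuous and $K$ with nonempty interior, the condition is necessary and sufficient for existence with every monotone, lower semicontinuous, extended-valued $h$ having a linear lower bound. If $g$ is real analytic or semialgebraic and $K$ is polyhedral, or if $d\le2$, existence for all such $h$ holds exactly when $\overline g$ is affine along some direction of $K$ through each point of $\{\overline g<g\}$. The direction may depend on the point. For $d=3$ this last criterion fails for $C^\infty$ integrands.

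**Mathematics Subject Classification.** 49J45, 49J05, 03C64.

**Keywords and phrases.** Non-convex functional, minimum problem, monotone integrand, o-minimal structure.

## 1. Introduction

This paper concerns the existence of minimizers of
$$\mathcal F(u)=\int_I f(x,u(x),u'(x))\,dx$$
among absolutely continuous maps from a bounded interval to $\mathbb R^d$ with given end values. The integrand $f=f(x,p,\xi)$ is superlinear in $\xi$, but differs from its convex envelope $\overline f$ in that variable. The functional associated with $\overline f$ has minimizers, and the task is to find one which avoids the detachment set $\{\overline f<f\}$.

For integrands of sum type, Lyapunov's theorem solves the problem when the dependence on $p$ is linear or concave (Cesari [4], Cellina and Colombo [3]). Amar and Cellina [1] proved a one-sided version of Lyapunov's theorem, suited to monotone dependence when $d=1$. Its vectorial analogue requires additional geometric assumptions [2]. Raymond obtained a necessary and sufficient condition for regular scalar problems [12], and existence theorems for vectorial integrands not of sum type [13].

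Our starting point is the theorem of Zagatti [15, Thm. 4.4]. There $\overline f$ is separately monotone in $p$, its mixed derivatives obey structural conditions, and its Hessian in $\xi$ is diagonal. Whether the last assumption can be weakened is left open in [15, Rem. 2.3]. The closest later result is [16] (see also [17]). It assumes monotonicity in one fixed component $p_i$ and an affinity condition on the detachment set, and shows these assumptions to be nearly optimal.

We treat monotonicity with respect to a pointed closed convex cone $K$. Separate monotonicity corresponds to an orthant, and monotonicity in one component to a half-line. The directions along which $\overline f$ is affine may now turn inside $K$ from point to point. Our results are as follows.

1. Under coercivity, semicontinuity and local monotonicity, a minimizer exists if every uncountable family of detachment points with distinct abscissae admits a finite *exchange* (Theorem 4.4). No differentiability is needed. The existence results of [15] follow.

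2. For real analytic, or $C^1$ semialgebraic, integrands and polyhedral $K$, the diagonal assumption can be removed. The structural conditions are needed only along one vector of $K$, which may depend on the point (Theorem 5.3).

3. For $f=g(\xi)+h(x,p)$, with $g$ continuous and $K$ with nonempty interior, the exchange condition characterizes the $g$ for which a minimizer exists with every monotone potential $h$, obstacles included (Theorem 6.1). A pointwise condition gives such a characterization in three cases: $g$ is analytic or semialgebraic and $K$ is polyhedral; the relevant exposed faces of $\overline g$ are segments; or $d\le2$ (Theorem 6.2).

4. For $C^\infty$ integrands the diagonal assumption cannot simply be deleted. With $d=3$, all the other hypotheses of [15, Thm. 4.4] may hold while no minimizer exists (Theorem 6.3).

Example 3.1 shows that these results go beyond what monotonicity in one fixed direction can give. We do not claim to recover the theorems of [3, 13], whose assumptions are of a different kind.

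We select a relaxed minimizer by extremizing an integral, which is Zagatti's integro-extremal method [14]. Competitors are then built by averaging discrete variations. Two further borrowed ideas are Mycielski's independent sets [10] and the Lorentzian argument that a closed spacelike hypersurface is crossed at most once by a timelike curve in a simply connected region [11, Ch. 14].

Section 2 gives the hypotheses and Section 3 some examples. The general existence theorem is proved in Section 4. Section 5 treats analytic and semialgebraic integrands, and Section 6 functionals of sum type.

## 2. Setting, hypotheses and notation

Let $I=\,]a,b[$ be bounded. Points of $I\times\mathbb R^{2d}$ are written $z=(x,p,\xi)$. The symbol $\partial$ denotes the convex subdifferential, and finite sets are considered countable.

A *cone* is always a closed convex cone $K\subset\mathbb R^d$ with $K\cap(-K)=\{0\}$. With it we fix a unit vector $\nu$ such that $\nu\cdot v>0$ for all $v\in K\setminus\{0\}$. We write
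$$\psi\ll\psi'\quad\text{if}\quad(\psi'-\psi)\cdot v>0\quad\forall v\in K\setminus\{0\}.$$
A function $\varphi$ is *$K$-monotone* on $U\subset I\times\mathbb R^d$ if $\varphi(x,p-v,\cdot)\le\varphi(x,p,\cdot)$ whenever $v\in K$ and $(x,p),(x,p-v)\in U$. If $U$ is not mentioned, it is $I\times\mathbb R^d$.

Given $f:I\times\mathbb R^{2d}\to\,]-\infty,+\infty]$, let $\overline f$ be its largest lower semicontinuous convex minorant in $\xi$, and put $D=\{\overline f<f\}$. On
$$\mathcal W=\{u\in W^{1,1}(I,\mathbb R^d):u(a)=u_a,\ u(b)=u_b\}$$
we consider
$$\mathcal F(u)=\int_I f(x,u,u')\,dx,\qquad \overline{\mathcal F}(u)=\int_I\overline f(x,u,u')\,dx .$$

**Hypothesis 1.** The functions $f,\overline f$ are Borel, and $\overline f(x,\cdot,\cdot)$ is lower semicontinuous for every $x$. There are $r\ge1$, $\beta\ge0$, $\gamma\in L^1(I)$ and a convex nondecreasing $\Phi:[0,\infty[\,\to[0,\infty[$, with $\Phi(t)/t^r\to\infty$ as $t\to\infty$, such that
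$$\overline f(x,p,\xi)\ge\Phi(|\xi|)-\beta|p|^r-\gamma(x).\tag{2.1}$$
Moreover $\overline{\mathcal F}\not\equiv+\infty$ on $\mathcal W$.

The last requirement only excludes the case in which every map is trivially a minimizer.

**Definition 2.1.** Let $z_j=(x_j,p_j,\xi_j)$, $j=1,\dots,k$, satisfy $x_1<\dots<x_k$ and $\overline f(z_j)<\infty$. An *exchange* for these points is a nonzero element $(w_1,\dots,w_{k-1})$ of $K^{k-1}$ such that, with $w_0=w_k=0$,
$$\sum_{j=1}^k\overline f(x_j,p_j,\xi_j-w_j+w_{j-1})\le\sum_{j=1}^k\overline f(z_j).\tag{2.2}$$
The set $\{z_1,\dots,z_k\}$ is *rigid* if it has no exchange. Sets with at most one point are rigid. A *$K$-chain* is a set of points with distinct abscissae, on which $\overline f$ is finite, and all of whose finite subsets are rigid.

**Hypothesis 2 (at a point $(x_0,p_0)$).** There are an open neighbourhood $U$ of $(x_0,p_0)$ and a cone $K$ such that

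(i) $\overline f$ is $K$-monotone on $U$;

(ii) every $K$-chain contained in $D\cap(U\times\mathbb R^d)$ is countable.

**Remark 2.2.**

(1) An exchange is a discrete variation which lowers the trajectory in the order defined by $K$, keeps its end values, and does not increase the energy with frozen $p$. For $k=2$ it is a vector $v\in K\setminus\{0\}$ with
$$\overline f(x_1,p_1,\xi_1-v)+\overline f(x_2,p_2,\xi_2+v)\le\overline f(z_1)+\overline f(z_2).$$

(2) By Lindelöf's theorem, (ii) holds if each point of $D$ has a neighbourhood whose rigid subsets have bounded cardinality.

(3) If $f=f_0+h(x,p)$, then $\overline f=\overline{f_0}+h$, and $h$ cancels in (2.2). So (ii) for $f_0$ implies (ii) for $f$.

**Definition 2.3.** A *$K$-potential* is a lower semicontinuous $K$-monotone function $h:I\times\mathbb R^d\to\,]-\infty,+\infty]$ with $h(x,p)\ge-c(1+|p|)$ for some $c$.

Let $g:\mathbb R^d\to\mathbb R$ be continuous, with $g(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$, and let $N$ be the open set $\{\overline g<g\}$. We call $g$ *$K$-solvable* if $\int_I[g(u')+h(x,u)]\,dx$ attains its infimum on $\mathcal W$ for every $K$-potential $h$ and all $u_a,u_b$. We say that $g$ satisfies the *face condition* if

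**(F)** for every $\xi\in N$ there is $v\in K\setminus\{0\}$ such that $\overline g$ is affine on $[\xi-v,\xi+v]$.

Finally, *definable* means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$ (see [6]). A continuous function is *tame* if its restriction to each compact box in its domain is definable. Real analytic functions and continuous semialgebraic functions are tame.

## 3. Examples

**Example 3.1.** Let $d=2$, $K=[0,\infty[^2$, $c\in\mathbb R$ and
$$g_c(\xi)=|\xi|^2-|\xi_1\xi_2-c|.$$
This is the minimum of the strictly convex functions $|\xi|^2\pm(\xi_1\xi_2-c)$. Their conjugates $\frac13(|\psi|^2\mp\psi_1\psi_2)\pm c$ agree exactly when $\psi_1\psi_2=3c$. Hence the nontrivial exposed faces of $\overline{g_c}$ lie over the segments with end points
$$\tfrac23\psi\pm\tfrac13(\psi_2,\psi_1),\qquad\psi_1\psi_2=3c,\quad\psi\neq0,$$
and $N$ is the union of their relative interiors. Thus (F) holds if and only if $c\ge0$. By Theorem 6.2, $g_c$ is $K$-solvable if and only if $c\geq0$.

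For $c>0$, every open subset of $N$ meets segments with infinitely many directions, unless it is empty. No linear change of variables makes the Hessian of $\overline{g_c}$ diagonal. Moreover (F) fails for every half-line. So, again by Theorem 6.2, monotonicity of $h$ in a single fixed direction never suffices for this $g_c$.

The function $g_c(\xi_1,\xi_2)+g_c(\xi_3,\xi_4)$, with $c\ge0$, is an example with two-dimensional faces. It is solvable for the cone $[0,\infty[^4$ by Theorem 6.2(i).

**Example 3.2.** Let $K$ be polyhedral and
$$f(x,p,\xi)=\lambda(x,p)g(\xi)+h(x,p).$$
Suppose that $\lambda\ge1$ is tame, $C^1$ and $K$-monotone, and that $h$ is a $K$-potential. Let $g$ be tame, $C^1$, positive away from $0$ and positively homogeneous of degree $q>1$, and let it satisfy (F).

Where $\overline g$ is $C^2$, the vector $v$ in (F) satisfies $\overline g_{\xi\xi}v=0$. Euler's identity $\overline g_{\xi\xi}\xi=(q-1)\overline g_\xi$ then gives $\overline g_\xi\cdot v=0$. Hence Theorem 5.3 applies and $\mathcal F$ has a minimizer.

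## 4. The existence theorem

We begin with two known facts.

**Lemma 4.1.** *Under Hypothesis 1, the set $\mathcal M$ of minimizers of $\overline{\mathcal F}$ is nonempty and compact in $C^0(\overline I,\mathbb R^d)$.*

*Proof.* On $\mathcal W$ we have $\|u\|_\infty^r\le C(1+\int_I|u'|^r)$. Since $\Phi(t)/t^r\to\infty$, (2.1) bounds $\int_I\Phi(|u'|)$ on sublevel sets of $\overline{\mathcal F}$. Every sequence in a sublevel set therefore has a subsequence converging uniformly and weakly in $W^{1,1}$.

The integrand $\overline f+\beta|p|^r+\gamma$ is nonnegative, lower semicontinuous in $(p,\xi)$ and convex in $\xi$. By Ioffe's theorem [8], its integral is lower semicontinuous along such subsequences. So is $\overline{\mathcal F}$, and both assertions follow. $\square$

The next lemma is a weak form of Mycielski's theorem [10].

**Lemma 4.2.** *Let $E\subset\mathbb R$ have positive measure. Let $\mathcal R$ be a family of finite subsets of $E$ containing $\emptyset$, such that for every $l\ge1$ we have $\{y_1,\dots,y_l\}\in\mathcal R$ for a.e. $y\in E^l$. Then some uncountable $T\subset E$ has all its finite subsets in $\mathcal R$.*

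*Proof.* Call $A\in\mathcal R$ good if, for every $l\geq 1$, $A\cup\{y_1,\dots,y_l\}\in\mathcal R$ for a.e. $y\in E^l$. The empty set is good. By Fubini's theorem, if $A$ is good then $A\cup\{y\}$ is good for a.e. $y\in E$.

By Zorn's lemma there is a maximal $T$ all of whose finite subsets are good. If $T$ were countable, it would have countably many finite subsets, and almost every $y\in E$ could be added to it. $\square$

For $\overline u\in\mathcal M$ and a compact interval $J\subset I$, let $\mathcal M_J$ be the compact set of all $u\in\mathcal M$ with $u=\overline u$ outside $J$.

**Proposition 4.3.** *Assume Hypothesis 1, and let $\overline f$ be $K$-monotone on an open set $U$. Let $u$ minimize $\int_I\nu\cdot u\,dx$ on $\mathcal M_J$, and suppose that its graph over $J$ lies in $U$. Put $z(x)=(x,u(x),u'(x))$. Then, for every $k$, the set $\{z(x_1),\dots,z(x_k)\}$ is rigid for a.e. $(x_1,\dots,x_k)\in J^k$.*

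*Proof.* Take a Borel representative of $u'$, and discard the null set where $\overline f(z(x))=\infty$. The function
$$\Delta_x(\eta)=\overline f(x,u(x),u'(x)-\eta)-\overline f(z(x))$$
is convex and lower semicontinuous in $\eta$, and vanishes at $0$. By (2.1), it is bounded below by an integrable function of $x$.

*Step 1.* Let $k\ge2$, and let $R$ be the set of increasing tuples $\mathbf x\in J^k$ for which an exchange exists. It is the projection of a Borel set, hence Lebesgue measurable. Suppose that it has positive measure.

By the Jankov–von Neumann theorem, a Borel set admits a Lebesgue measurable selection over its projection [9, Thms. 18.1 and 21.10]. So we may choose exchanges $(w_j(\mathbf x))_j$ measurably on $R$. By convexity, an exchange remains one when multiplied by a number in $]0,1]$. We may thus assume $|w_j|\le1$. Set $\delta_j=w_j-w_{j-1}$ on $R$ and $\delta_j=0$ elsewhere. Then
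$$\sum_{j=1}^k\Delta_{x_j}(\delta_j(\mathbf x))\le0\quad\text{for a.e. }\mathbf x\in J^k.\tag{4.1}$$

*Step 2.* For $t>0$ define
$$w(x)=t\int_R\sum_{j=1}^{k-1}w_j(\mathbf x)\,\chi_{[x_j,x_{j+1}[}(x)\,d\mathbf x
=t\sum_{j=1}^k\int_{J^k\cap\{x_j\le x\}}\delta_j(\mathbf x)\,d\mathbf x .$$
The first expression shows that $w$ takes values in $K$, vanishes outside $J$, and satisfies
$$\int_I\nu\cdot w\,dx=t\int_R\sum_{j=1}^{k-1}(x_{j+1}-x_j)\,\nu\cdot w_j(\mathbf x)\,d\mathbf x>0.\tag{4.2}$$
The second shows that $w$ is Lipschitz and that, for a.e. $x\in J$,
$$w'(x)=t\sum_{j=1}^k\int_{J^{k-1}}\delta_j|_{x_j=x},$$
where the integral is taken in the remaining variables.

Choose $t$ so small that $tk|J|^{k-1}\le1$ and that the graph of $u-w$ over $J$ lies in $U$. Jensen's inequality, with the missing mass placed at $0$, gives
$$\Delta_x(w'(x))\le t\sum_{j=1}^k\int_{J^{k-1}}\Delta_x\big(\delta_j|_{x_j=x}\big).$$
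Integrating in $x$ and using Fubini's theorem and (4.1), we get $\int_J\Delta_x(w'(x))\,dx\le0$. By monotonicity,
$$\overline{\mathcal F}(u-w)\le\int_I\overline f(x,u,u'-w')\,dx\le\overline{\mathcal F}(u).$$
Thus $u-w\in\mathcal M_J$, and (4.2) contradicts the choice of $u$. $\square$

We can now prove the main result.

**Theorem 4.4.** *Assume Hypothesis 1. Let $\overline u$ minimize $\overline{\mathcal F}$, and suppose that Hypothesis 2 holds at $(x,\overline u(x))$ for a.e. $x\in I$, with a cone that may depend on $x$. Then for every $\epsilon>0$ there is $u\in\mathcal W$ with $\|u-\overline u\|_\infty\le\epsilon$ and*
$$\mathcal F(u)=\min_{\mathcal W}\mathcal F=\min_{\mathcal W}\overline{\mathcal F}.$$

*Proof.* Let Hypothesis 2 hold at $(x_0,\overline u(x_0))$, with $U$ and $K$. By Lemma 4.1, $\mathcal M$ is equicontinuous. So if $J\ni x_0$ is a sufficiently short compact interval, every element of $\mathcal M_J$ is within $\epsilon$ of $\overline u$ and has its graph over $J$ in $U$. Let $u_J$ minimize $\int_I\nu\cdot u\,dx$ on $\mathcal M_J$.

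We claim that $E=\{x\in J:(x,u_J(x),u_J'(x))\in D\}$ is null. Otherwise, Proposition 4.3 and Lemma 4.2 would give an uncountable $K$-chain in $D\cap(U\times\mathbb R^d)$.

By Vitali's theorem, countably many disjoint such intervals $J_n$ cover almost all of $I$. Let $u=u_{J_n}$ on $J_n$ and $u=\overline u$ elsewhere. The maps $u_{J_n}$ and $\overline u$ have the same relaxed energy on $J_n$, so making finitely many of these replacements produces an element of $\mathcal M$. These elements converge pointwise to $u$, and $u\in\mathcal M$ by Lemma 4.1.

Since $(x,u,u')\notin D$ a.e., we have $\mathcal F(u)=\overline{\mathcal F}(u)$. As $\overline{\mathcal F}\le\mathcal F$, the proof is complete. $\square$

We next compare this with [15]. There $f$ is continuous and $\overline f$ is the locally uniform limit of $C^2$ functions $\overline f^n$. They satisfy a common lower bound $\alpha|\xi|^q-\beta|p|^r-\gamma(x)$, with $\alpha>0$ and $q>\max\{r,1\}$. So our Hypothesis 1 holds, and maps of finite energy belong to $W^{1,q}$. Items (iv)–(viii) of [15, Hypothesis 1] provide numbers $\sigma_i\in\{-1,0,1\}$ with the following properties.

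(a) The matrix $\overline f^n_{\xi\xi}$ is diagonal and nonnegative.

(b) $\sigma_i\overline f^n_{p_i}\ge0$.

(c) If $\sigma_i\ne0$, then on each bounded set $\sigma_i\overline f^n_{x\xi_i}\le C\overline f^n_{\xi_i\xi_i}$ and $|\overline f^n_{p_j\xi_i}|\le C\overline f^n_{\xi_i\xi_i}$, with $C$ independent of $n$.

(d) Given $\epsilon>0$, for large $n$ and at every point where $\overline f^n<f-\epsilon$, there is $i$ with $\sigma_i\neq0$ and $\overline f^n_{\xi_i\xi_i}=0$.

Let $K$ be the cone generated by the vectors $\sigma_ie_i$. By (b), $\overline f$ is $K$-monotone.

**Proposition 4.5.** *In this setting, (a), (c) and (d) imply that every point of $D$ has a neighbourhood containing no rigid pair.*

*Proof.* Reflecting coordinates, we assume $\sigma_i\ge0$. Let $z_0\in D$. Choose $\rho,\epsilon>0$ such that, for large $n$, $\overline f^n<f-\epsilon$ on the closed cube $Q$ with centre $z_0$ and half-side $\rho$. Let $C$ be the constant in (c) for $Q$. Take $z_1,z_2$, with $x_1<x_2$, so close to $z_0$ that $|z_j-z_0|\le\rho/3$ and
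$$\lambda:=C\Big(x_2-x_1+\sum_j|p_{2,j}-p_{1,j}|\Big)\le\rho/3 .$$

Fix a large $n$. By (a), $m_i=\overline f^n_{\xi_i}$ depends only on $(x,p,\xi_i)$. There is an index $i$ with $\sigma_i=1$ such that $m_i(x_1,p_1,\cdot)$ equals a constant $\mu$ on $[\xi_{0,i}-\rho,\xi_{0,i}+\rho]$. Otherwise we could choose the coordinates $\xi_i$ one at a time and obtain a point of $Q$ violating (d).

Let $|s-\xi_{0,i}|\le2\rho/3$. By (c), $m_i$ is nonincreasing along the segment from $(x_1,p_1,s+\lambda)$ to $(x_2,p_2,s)$. Hence $m_i(x_2,p_2,s)\le\mu$. With $v=\frac\rho3e_i$ we obtain
$$\overline f^n(x_1,p_1,\xi_1-v)=\overline f^n(z_1)-\tfrac{\mu\rho}3,\qquad
\overline f^n(x_2,p_2,\xi_2+v)\le\overline f^n(z_2)+\tfrac{\mu\rho}3 .$$
Add these relations and let $n\to\infty$ along a subsequence on which $i$ is constant. Then $v$ is an exchange. $\square$

**Remark 4.6.** By Remark 2.2(2), Theorem 4.4 contains the existence assertion of [15, Thm. 4.4]. In [15, Thm. 5.2], where $f=g(x,\xi)+h(x,p)$ with $h\in C^1$, condition (b) is replaced by $\sigma_ih_{p_i}(x,\overline u(x))>0$ for $\sigma_i\neq0$. This gives $K$-monotonicity near each point of the graph of $\overline u$. So that theorem follows too, and uniqueness of $\overline u$ is not needed for existence.

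## 5. Removing the diagonal assumption for tame integrands

First we pass from rigid sets to ordered subgradients.

**Lemma 5.1.** *Let $\overline f$ be real-valued, and let $\{z_1,\dots,z_k\}$ be a rigid subset of an open set $O$, with $x_1<\dots<x_k$. Then there are $\tilde z_j=(x_j,p_j,\tilde\xi_j)\in O$ and $\psi_j\in\partial_\xi\overline f(\tilde z_j)$ with $\psi_1\ll\dots\ll\psi_k$.*

*Proof.* Let $\Theta(w)$ be the left side of (2.2), a finite convex function of $w=(w_1,\dots,w_{k-1})$. Choose $\rho>0$ so that the points occurring in it lie in $O$ when $|w|\le\rho$. By rigidity, $\Theta>\Theta(0)$ on the compact set $K^{k-1}\cap\{|w|=\rho\}$. So for small $\epsilon>0$ the function $\Theta(w)-\epsilon\sum_j\nu\cdot w_j$ attains its minimum on $K^{k-1}$ at some $w^*$ with $|w^*|<\rho$.

Put $\tilde\xi_j=\xi_j-w_j^*+w_{j-1}^*$. Adding an element of $K$ to any $w_j^*$ is an admissible variation. The optimality condition and the subdifferential sum rule therefore give $\psi_j\in\partial_\xi\overline f(\tilde z_j)$ with
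$$(\psi_{j+1}-\psi_j-\epsilon\nu)\cdot v\ge0\qquad\forall v\in K,\quad j=1,\dots,k-1.\qquad\square$$

We use the following standard properties of definable sets [5, 6].

- For every finite $l$, a definable set is a finite union of $C^l$ cells. The cells can be chosen so that a given definable map is $C^l$ on each.
- A definable family of nonempty sets has a definable selection.
- If $Y\ne\emptyset$ is definable, then $\dim(\overline Y\setminus Y)<\dim Y$.
- The members of a definable family have a bounded number of connected components.

In particular, a definable curve in the image of a definable map has a $C^1$ lift on some subinterval.

For $y,y'\in\mathbb R^m$, write $y<y'$ if the strict inequality holds in every coordinate. The *height* of $X\subset\mathbb R^m$ is the supremum of the lengths of sequences $y_1<\dots<y_k$ in $X$. Height is subadditive under finite unions, is unchanged by taking the closure, and does not decrease when a coordinate is deleted. An *increasing arc* is a definable $C^1$ curve, on a nondegenerate compact interval, all of whose coordinates have positive derivative.

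**Lemma 5.2.** *A definable set $X\subset\mathbb R^m$ which contains no increasing arc has finite height.*

*Proof.* We use induction on $m$. If $m=1$, then $X$ is finite. Let $m\ge2$.

*Step 1: $\overline X$ contains no increasing arc.* Suppose that $\gamma:[0,1]\to\overline X$ is one, with $\gamma_i'\ge c>0$. Choose $\gamma_\epsilon(t)\in X$, definably in $(\epsilon,t)$, with $|\gamma_\epsilon(t)-\gamma(t)|<\epsilon$. After removing a number of points bounded independently of $\epsilon$, the interval $[0,1]$ splits into intervals on which $\gamma_\epsilon$ is $C^1$ and each coordinate of $\gamma_\epsilon'$ has constant sign, possibly zero.

One of these intervals contains a compact interval of length $\ell>0$, with $\ell$ independent of $\epsilon$. On it each coordinate of $\gamma_\epsilon$ grows by at least $c\ell-2\epsilon$. For small $\epsilon$ this is an increasing arc in $X$, a contradiction.

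*Step 2: reduction to hypersurfaces.* Let $Y\subset\mathbb R^m$ be any $C^1$ cell without increasing arcs. No tangent vector to $Y$ has all coordinates positive. By separation, at each point $Y$ has a nonzero normal vector $n$ with nonnegative coordinates.

For $i=1,\dots,m$, let $Y_i$ be the definable set of points where such an $n$ exists with $n_i=0$. The image of $Y_i$ under deletion of the $i$-th coordinate contains no increasing arc, because a $C^1$ lift $\gamma$ would satisfy $n\cdot\gamma'>0$. By induction, $Y_i$ has finite height.

At a point of $Y_0=Y\setminus\bigcup_{i\geq1}Y_i$, the normal space is a line spanned by a vector $n>0$. Indeed, if $n'$ were an independent normal, the line $n+\mathbb Rn'$ would meet the boundary of the orthant away from $0$. Thus $Y_0$ is empty unless $\dim Y=m-1$, and in that case $Y_0$ is open in $Y$.

This proves the lemma for sets of dimension at most $m-2$. It remains to treat a definable $C^1$ hypersurface $Y_0\subset X$ with a normal field $n>0$.

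*Step 3.* The set $Z=\overline{Y_0}\setminus Y_0$ has dimension at most $m-2$. By Steps 1 and 2 it has a finite height $k_0$. Let $M$ bound the number of components of $Y_0\cap Q$ over all open boxes $Q$.

Suppose that $Y_0$ contains points $y_0<y_1<\dots<y_{(k_0+1)(M+2)}$. The $k_0+1$ boxes
$$\{y:y_{j(M+2)}<y<y_{(j+1)(M+2)}\},\qquad j=0,\dots,k_0,$$
cannot all meet $Z$. Let $Q$ be one that does not. It contains $M+1$ of the given points, so two of them, $y<y'$, lie in the same component $S$ of $Y_0\cap Q$.

Since $Q\cap Z=\emptyset$, the connected hypersurface $S$ is closed in $Q$. By the Jordan–Brouwer theorem, $Q\setminus S$ has two components, and $n$ points everywhere into the same one. Since $n\cdot(y'-y)>0$ on $S$, the line through $y$ and $y'$ crosses $S$ transversally, always towards that component. As $Q$ is convex, it can do so only once. This contradicts $y,y'\in S$. $\square$

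If $K$ is generated by nonzero vectors $v_1,\dots,v_m$, put
$$\pi(\psi)=(\psi\cdot v_1,\dots,\psi\cdot v_m).$$
Then $\psi\ll\psi'$ is equivalent to $\pi(\psi)<\pi(\psi')$.

**Theorem 5.3.** *Let $K$ be polyhedral. Let $f_0:I\times\mathbb R^{2d}\to\mathbb R$ be tame, of class $C^1$ and $K$-monotone, with $f_0\ge\Phi(|\xi|)-\beta(1+|p|^r)$ for some $\Phi,\beta,r$ as in Hypothesis 1. Put $L=\overline{f_0}$. Suppose that at almost every point of $D_0=\{L<f_0\}$ there is $v\in K\setminus\{0\}$ such that*
$$L_{\xi\xi}\,v=0,\qquad L_{x\xi}\cdot v\le0,\qquad L_{p_j\xi}\cdot v=0\quad(j=1,\dots,d).\tag{5.1}$$
*Then, for every $K$-potential $h$ and all boundary values, the functional with integrand $f_0+h$ attains its infimum.*

The proof shows that $L$ is $C^2$ outside a closed null set, so (5.1) makes sense. For $v=\sigma_ie_i$ these are the conditions (2.21), (2.16) and (2.17) of [15].

*Proof.* *Step 1.* Let $z$ range in a compact box. Since $L$ is locally bounded and convex in $\xi$, its subgradients there are bounded by some $R$. By superlinearity there is $R'$ such that, on the box,
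$$L(x,p,\xi)=\max_{|\psi|\le R}\ \min_{|\eta|\le R'}\big[f_0(x,p,\eta)+\psi\cdot(\xi-\eta)\big].$$
So $L$ is continuous and tame, and $D_0$ is open. The open set $D'\subset D_0$ of points near which $L$ is $C^2$ is locally definable, dense, and of full measure in $D_0$. By compactness of the unit sphere of $K$, (5.1) has a solution $v\in K\setminus\{0\}$ at every point of $D'$.

By superlinearity we can also write $\xi$ as a convex combination $\sum\lambda_j\eta_j$, with $\lambda_j>0$ and $L(x,p,\xi)=\sum\lambda_jf_0(x,p,\eta_j)$. Every affine function supporting $L(x,p,\cdot)$ at $\xi$ then touches $f_0(x,p,\cdot)$ from below at $\eta_1$. Hence the subgradient is unique. Being locally bounded with closed graph, $L_\xi$ is continuous.

*Step 2.* Let $O$ be an open box with compact closure in $D_0$, and consider
$$X=\{(x,\pi(L_\xi(z))):z=(x,p,\xi)\in O\cap D'\}.$$
An increasing arc in $X$ would lift, on a subinterval, to a $C^1$ curve $z(t)$ in $D'$ with $x'>0$ and $0\ll\frac{d}{dt}L_\xi(z(t))$. But the vector $v$ given by (5.1) at a point of this curve satisfies
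$$v\cdot\frac{d}{dt}L_\xi(z(t))=x'\,L_{x\xi}\cdot v+\sum_jp_j'\,L_{p_j\xi}\cdot v+\xi'\cdot L_{\xi\xi}v\le0 .$$
So there is no such arc. By Lemma 5.2, $X$ and $\overline X$ have finite height.

By continuity, $\overline X$ contains $(x,\pi(L_\xi(z)))$ for every $z\in O$. Lemma 5.1 now bounds the cardinality of the rigid subsets of $O$. Since $L$ inherits $K$-monotonicity from $f_0$, the conclusion follows from Remark 2.2 and Theorem 4.4. $\square$

## 6. Necessary and sufficient conditions for functionals of sum type

In this section $f=g(\xi)+h(x,p)$, with $g$ continuous and superlinear. After rescaling, $I=\,]0,1[$. Chains and rigid sets refer to the integrand $\overline g$, so the variable $p$ plays no role in them.

We use the classical relaxation theorem [7, Ch. X] in the following form.

**(R)** If $u$ is Lipschitz on a compact interval $J$, there are Lipschitz maps $u_n$, with the same end values, such that $u_n\to u$ uniformly and $\int_Jg(u_n')\to\int_J\overline g(u')$.

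**Theorem 6.1.** *Let $K$ have nonempty interior. Then $g$ is $K$-solvable if and only if every $K$-chain in $I\times\mathbb R^d\times N$ is countable. The "if" part holds for every cone.*

*Proof.* Sufficiency follows from Theorem 4.4 and Remark 2.2(3). Conversely, suppose that there is an uncountable chain. Uncountably many of its pairs $(x,\xi)$ have $\xi$ in one closed ball $B\subset N$. Those which are condensation points form a nonempty set $\Gamma\subset I\times B$ without isolated points.

*Step 1.* For $n\geq1$ we choose inductively $2^n$ points $(x_j^n,\xi_j^n)\in\Gamma$ with increasing abscissae, and a number $\delta_n>0$, with $\delta_{n+1}\le\delta_n/2$. Let $\zeta_n$ be the step function equal to $\xi_j^n$ on the $j$-th dyadic interval of length $2^{-n}$.

Start with any two points. Once the points of level $n$ are chosen, rigidity and compactness give an arbitrarily small $\delta_n$ such that
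$$\sum_j\overline g(\eta_j-w_j+w_{j-1})>\sum_j\max_{|\eta-\xi_j^n|\le\delta_n}\overline g(\eta)\tag{6.1}$$
whenever $|\eta_j-\xi_j^n|\le\delta_n$, $w_j\in K$, $w_0=w_{2^n}=0$ and $\max_j|w_j|=1$. The left side is convex in $(w_j)$ and does not exceed the right side at $0$. So (6.1) also holds when $\max_j|w_j|\ge1$.

Now replace each point by two distinct points of $\Gamma$, so close to it that the order is preserved and $\|\zeta_{n+1}-\zeta_n\|_\infty\le\delta_n/2$. Then $\zeta_n$ converges uniformly to some $\zeta:I\to B$, and $\|\zeta-\zeta_n\|_\infty\le\delta_n$.

*Step 2.* Let $w\in W_0^{1,1}(I,\mathbb R^d)$ take values in $K$, and suppose that $\int_I\overline g(\zeta-w')\le\int_I\overline g(\zeta)$. Let $\eta_j$ be the mean of $\zeta$ on the $j$-th dyadic interval, and put $w_j=2^nw(j2^{-n})$. By Jensen's inequality on each interval, (6.1) fails for these vectors. Hence $|w(j2^{-n})|<2^{-n}$ for all $j$ and $n$, and so $w=0$.

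*Step 3.* Put $\overline u(x)=\int_0^x\zeta$, and take its end values as boundary data. Define the $K$-potential
$$h(x,p)=\begin{cases}0&\text{if }\overline u(x)-p\in K,\\+\infty&\text{otherwise.}\end{cases}$$
Then $\mathcal F(u)>\int_I\overline g(\zeta)$ for every $u\in\mathcal W$. For $u\neq\overline u$ this follows from Step 2. For $u=\overline u$ it holds because $\zeta$ takes values in $N$.

Let $v$ be an interior point of $K$, and put $u_\epsilon=\overline u-\epsilon x(1-x)v$. For $0<\tau<1/2$, the potential vanishes near the graph of $u_\epsilon$ over $[\tau,1-\tau]$. Apply (R) on that interval and keep $u_\epsilon$ outside it. Letting $\tau\to0$ gives $\inf\mathcal F\le\int_I\overline g(u_\epsilon')$. Letting $\epsilon\to0$ gives $\inf\mathcal F=\int_I\overline g(\zeta)$. So the infimum is not attained. $\square$

Let $H=g^*$ be the conjugate of $g$, and put
$$F(\psi)=\partial H(\psi)=\{\xi:\psi\in\partial\overline g(\xi)\}.$$
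These sets are nonempty, compact and convex. Both $F$ and $\partial\overline g$ are locally bounded with closed graph. If $\xi\in F(\psi)$ and $\overline g$ is affine on $[\xi-v,\xi+v]$, then this segment lies in $F(\psi)$. In particular, under (F) no extreme point of any $F(\psi)$ belongs to $N$.

We also fix $\theta\in C^\infty(\mathbb R)$ with $\theta=0$ on $]-\infty,0]$, $\theta''>0$ on $]0,\infty[$, and $\theta''=1$ on $[1,\infty[$.

**Theorem 6.2.** *Let $K$ be any cone. If (F) fails, there are boundary values and a $C^\infty$ convex $K$-potential for which $\mathcal F$ has no minimizer. Conversely, (F) implies that $g$ is $K$-solvable in each of the following cases:*

*(i) $g$ is tame and $K$ is polyhedral;*

*(ii) every set $F(\psi)$ which meets $N$ has dimension at most one;*

*(iii) $d\le2$.*

*Proof.* *Step 1: necessity.* Let (F) fail at $\xi_0\in N$. The dual cone $K^*=\{y:y\cdot v\ge0\ \forall v\in K\}$ is the closure of its interior. Hence
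$$h_0(p)=\int_{K^*\cap\{|y|\le1\}}\theta(y\cdot p)\,dy$$
is smooth, convex, nonnegative and $K$-monotone, and vanishes exactly on $-K$. Take $h(x,p)=h_0(p-x\xi_0)$, $u(0)=0$ and $u(1)=\xi_0$. By Jensen's inequality and (R), $\inf\mathcal F=\overline g(\xi_0)$.

A minimizer $u$ would satisfy $\int_I\overline g(u')=\overline g(\xi_0)$ and $x\xi_0-u(x)\in K$ for all $x$. Since $\xi_0\in N$, it cannot be the affine map. So $v=c\xi_0-u(c)\neq0$ for some $c\in I$. Jensen's inequality on $[0,c]$ and $[c,1]$ gives
$$c\,\overline g\Big(\xi_0-\frac vc\Big)+(1-c)\,\overline g\Big(\xi_0+\frac v{1-c}\Big)\le\overline g(\xi_0).$$
Thus $\overline g$ is affine along $v$ near $\xi_0$, a contradiction.

From now on we assume (F). By Theorem 6.1, it suffices to show that chains are countable.

*Step 2: case (i).* Let $B\subset N$ be a closed ball. An increasing arc in the definable set $\pi(\partial\overline g(B))$ would lift, on a subinterval, to a $C^1$ curve $(\xi(t),\psi(t))$ with $\xi(t)\in B\cap F(\psi(t))$ and $0\ll\psi'(t)$. Let $t_0$ be an interior parameter, and let $v$ be given by (F) at $\xi(t_0)$. Then $\xi(t_0)+v\in F(\psi(t_0))$, and monotonicity of the subdifferential gives
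$$(\psi(t)-\psi(t_0))\cdot(\xi(t)-\xi(t_0)-v)\ge0 .$$
Dividing by $t-t_0$ and letting $t\downarrow t_0$, we get $\psi'(t_0)\cdot v\le0$, a contradiction. Lemmas 5.2 and 5.1 and Remark 2.2(2) complete this case.

*Step 3: case (ii).* We prove the following statement, which we will use again in Step 4.

*If $\xi_0\in N$ and $F(\psi)$ is a segment for every $\psi\in\partial\overline g(\xi_0)$, then $\xi_0$ has a neighbourhood $O$ such that the rigid subsets of $I\times\mathbb R^d\times O$ have bounded cardinality.*

Put $s(\xi)=\nu\cdot(\xi-\xi_0)$ and fix $\psi_0\in\partial\overline g(\xi_0)$. By (F), the segment $F(\psi_0)$ is parallel to a nonzero vector of $K$. So $s$ vanishes on it only at $\xi_0$. There are therefore $\rho>0$ and a neighbourhood $V$ of $\psi_0$ such that
$$F(\psi)\cap\{|s|\le\rho\}\subset N\qquad\forall\psi\in V.$$
Define the finite convex functions
$$H^\pm(\psi)=\max\{\psi\cdot\xi-\overline g(\xi):\pm s(\xi)\ge\rho\}.$$
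For $\psi\in V$, the extreme points of $F(\psi)$ lie outside the slab $\{|s|\le\rho\}$. Hence $H=\max\{H^+,H^-\}$ on $V$. Moreover, for $\psi\in V$, the set $F(\psi)$ meets the slab if and only if $H^+(\psi)=H^-(\psi)$.

The locally Lipschitz function $H^+-H^-$ increases by at least $2\rho t$ under translation by $t\nu$, $t\ge0$. Its zero set is therefore a graph
$$\Psi(y)=y-\phi(y)\nu,\qquad y\in\nu^\perp,$$
with $\phi$ locally Lipschitz. Write $\psi_0=\Psi(y_0)$, and take an open ball $Y\subset\nu^\perp$ about $y_0$ with $\Psi(Y)\subset V$.

Let $y\in Y$ be a point where $\phi$ and $H\circ\Psi$ are differentiable. For every $\xi\in F(\Psi(y))$, the function $H\circ\Psi-\xi\cdot\Psi$ has a minimum at $y$. So $D\Psi(y)^T\xi$ is the same for all these $\xi$. Since $F(\Psi(y))$ meets $N$, (F) gives $v\in K$ with $\nu\cdot v=1$ and $D\Psi(y)^Tv=0$. This means $v=\nu+\nabla\phi(y)$.

Thus, a.e. in $Y$, $\nabla\phi$ belongs to the compact convex set $P=\{\eta\in\nu^\perp:\nu+\eta\in K\}$. By mollification and integration along segments, for any $y_1,y_2\in Y$ there is $\eta\in P$ with $\phi(y_2)-\phi(y_1)=\eta\cdot(y_2-y_1)$. Equivalently,
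$$(\Psi(y_2)-\Psi(y_1))\cdot(\nu+\eta)=0 .$$
So no two points of $\Psi(Y)$ are related by $\ll$.

We have found neighbourhoods $V'$ of $\psi_0$ and $O'$ of $\xi_0$ such that $V'\cap\partial\overline g(O')$ contains no two points related by $\ll$. Cover the compact set $\partial\overline g(\xi_0)$ by finitely many such open sets $V'$, say $k$. Take an open neighbourhood $O$ of $\xi_0$, contained in the corresponding sets $O'$, such that $\partial\overline g(O)$ lies in the union of these $V'$. Then $\ll$-increasing sequences in $\partial\overline g(O)$ have length at most $k$. Lemma 5.1 proves the statement, and with it case (ii).

*Step 4: case (iii).* Only $d=2$ remains. The two-dimensional sets $F(\psi)$ have disjoint interiors, so there are countably many of them. Each has countably many edges. A point of $N$ in such a set is not extreme, so it lies in the interior of the set or in the relative interior of an edge.

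Suppose that two points of a chain have their $\xi$-components in the same one of these countably many pieces. The vector given by (F) at the first point is parallel to the piece, and $\overline g$ is affine on the piece. A small multiple of this vector is then an exchange, which is impossible. So these pieces account for countably many points of a chain. Step 3 applies at all other points of $N$, and Lindelöf's theorem concludes the proof. $\square$

Our last result shows that "tame" cannot be replaced by "$C^\infty$" in Theorems 5.3 and 6.2(i), and that the bound $d\le2$ in Theorem 6.2(iii) is sharp.

**Theorem 6.3.** *Let $d=3$ and $K=[0,\infty[^3$. There are a function $g$ of quadratic growth and a $K$-potential $h$, with $g,\overline g,h$ of class $C^\infty$, such that (F) holds at each point of $N$ with $v$ parallel to $e_1$ or $e_2$, but $\mathcal F$ has no minimizer for suitable boundary values.*

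*Proof.* *Step 1.* Let $E\subset\,]0,1[$ be compact, nowhere dense and of positive measure. We choose nonnegative $\alpha_1,\alpha_2\in C^\infty(\mathbb R)$, supported in $[0,1]$, such that
$$\alpha_1\alpha_2=0,\qquad E\subset\overline{\{\alpha_1>0\}}\cap\overline{\{\alpha_2>0\}}.\tag{6.2}$$
To do so, enumerate the open subintervals of $]0,1[$ with rational end points which meet $E$. In each, choose two disjoint compact intervals avoiding $E$ and all those chosen before. Assign one to $\alpha_1$ and one to $\alpha_2$, and sum bump functions with rapidly decreasing coefficients. We may assume that $\alpha=(\alpha_1,\alpha_2)$ satisfies $|\alpha'|\le1/8$. Put $A(s)=\int_0^s\alpha$.

Write $\xi=(y,t)\in\mathbb R^2\times\mathbb R$. For $|y|<4$ define the convex function
$$G_0(y,t)=\max_{s\in\mathbb R}\big[A(s)\cdot y+st-s^2/2\big].$$
The maximum is attained at the unique solution $s=s(y,t)$ of $s=t+\alpha(s)\cdot y$, which is smooth in $(y,t)$. Moreover
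$$\nabla G_0=(A(s),s),\qquad D^2G_0=\frac{(\alpha(s),1)\otimes(\alpha(s),1)}{1-\alpha'(s)\cdot y}.$$
Thus $\partial_{tt}G_0\ge2/3$. The function $G_0-t^2/2=A(s)\cdot y-(s-t)^2/2$ is bounded, together with its first and second derivatives.

*Step 2.* Let $\chi\in C_c^\infty(\{|y|<3\})$ satisfy $0\le\chi\le1$, with $\chi=1$ for $|y|\le2$. Set
$$G=\frac{t^2}2+\chi(y)\Big(G_0-\frac{t^2}2\Big)+\Lambda\,\theta(|y|-1),\qquad g=G+\theta(1-|y|^2),$$
with $\Lambda>0$. The Hessian of $G$ is nonnegative for $|y|\le2$ and for $|y|\ge3$. In between, $\partial_{tt}G\ge2/3$, the first two terms have bounded Hessian, and the Hessian in $y$ of $\theta(|y|-1)$ is uniformly positive definite. So $G$ is convex for large $\Lambda$.

Every point with $|y|<1$ lies in one of the flat discs
$$\{(y,t):|y|\le1,\ t+\alpha(s)\cdot y=s\}.$$
On such a disc $G$ is affine, and $g=G$ on its rim. Hence $\overline g=G$ and $N=\{|y|<1\}$. By (6.2), each disc is parallel to $e_1$ or to $e_2$. This proves (F).

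*Step 3.* Let
$$h(x,p)=\alpha_1(x)e^{p_1}+\alpha_2(x)e^{p_2}+p_3,\qquad\overline u(x)=(0,0,x^2/2),$$
and take the end values of $\overline u$ as boundary data. By (R), $\inf\mathcal F\le\overline{\mathcal F}(\overline u)$. Since $\nabla G(\overline u'(x))=(A(x),x)$, convexity of $G$ and an integration by parts give, for $u\in\mathcal W$,
$$\mathcal F(u)-\overline{\mathcal F}(\overline u)\ge\int_I(g-G)(u')\,dx+\sum_{i=1}^2\int_I\alpha_i\,(e^{u_i}-1-u_i)\,dx .$$
All terms on the right are nonnegative, so at a minimizer they would all vanish. Then $u_i=0$ on $\{\alpha_i>0\}$, and (6.2) gives $u_1=u_2=0$ on $E$. It follows that $u_1'=u_2'=0$ a.e. on $E$. But then $(g-G)(u')=\theta(1)>0$ a.e. on $E$, a contradiction. $\square$

**Remark 6.4.** In this example take $\overline f^n=\overline f$ and $q=2$. The growth conditions of [15, Hypothesis 1] hold, and $\overline f$ is separately nondecreasing in $p$. The mixed derivatives $\overline f_{x\xi}$ and $\overline f_{p\xi}$ vanish. At each detachment point, $\overline f_{\xi_1\xi_1}=0$ or $\overline f_{\xi_2\xi_2}=0$. So every assumption of [15, Thm. 4.4] is satisfied except the diagonal form (2.8) of the Hessian, and the conclusion fails.
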